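\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}

\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\T{{\mathbb T}}
\def\C{{\mathbb C}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\Id}{{\mathrm{Id}}}
\newcommand{\VV}{{V_\beta^\infty(\varphi)}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Phase retrieval from sparse window positions]{Stable Gabor phase retrieval in Gaussian shift-invariant spaces from sparse window positions via theta functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

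\begin{abstract}
Grohs and Liehr proved that a signal in the Gaussian shift-invariant space $V_\beta^\infty(\varphi)$ whose modulus satisfies a connectedness condition is stably determined by its spectrogram on $\frac\beta2\Z\times\R$. We determine, in every dimension, all sets $\Lambda\subseteq\R^d$ of window positions for which this stability estimate holds with data on $\Lambda\times\R^d$. The criterion is arithmetic and is met by sets of arbitrarily small density. On the line, $a\Z$ qualifies exactly when $a<\beta$, and in that case so does $L\Z+\{0,a\}$ for every $L$, with a stability constant whose logarithm has the exact order $L^2$. In dimension $d\ge2$ almost every lattice qualifies, however sparse it is. The proof rests on a sampling inequality for differences of two spectrograms, which needs no connectedness assumption and holds far below the density required for linear sampling.
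\end{abstract}

\maketitle

\section{Introduction}

In a phase retrieval problem one records the modulus of a linear transform of a function and tries to recover the function. The standard model for ptychography uses the Gabor transform
$$
\cG f(x,t)=\int_{\R^d}f(s)\varphi(s-x)e^{-2\pi i t\cdot s}\,ds,\qquad \varphi(s)=e^{-\frac{|s|^2}{2\sigma^2}} .
$$
One exposure, taken with the window at a position $\lambda$, yields the whole slice $|\cG f(\lambda,\cdot)|^2$. It is therefore natural to ask how few window positions are compatible with stable recovery. Uniform stability is impossible in infinite dimensions \cite{AG,CCD}, so the signals have to be restricted. We work in the Gaussian shift-invariant space
$$
\VV=\Big\{\sum_{k\in\beta\Z^d}c_k\varphi(\cdot-k): c\in\ell^\infty(\beta\Z^d)\Big\}.
$$

For $d=1$, Gr\"ochenig \cite{Gro} recovered real-valued elements of this space from unsigned samples. Grohs and Liehr treated complex signals. They proved uniqueness from spectrogram samples whose window positions have density larger than $2/\beta$ \cite{GL1}. In \cite[Theorem 1.2]{GL2} they proved a Lipschitz estimate for data on $\frac\beta2\Z\times\R$, valid on intervals where $|f|$ is bounded below along a chain of points. Cheng, Wu and Xian \cite[Theorem 4.2]{CWX} extended this estimate to linear canonical transforms and improved its dependence on the size of $f$, again for the positions $\frac\beta2\Z$. Both stability proofs recover the products $f(\cdot-\omega)\overline f$ by a linear sampling formula, and such a formula needs positions of density at least $1/\beta$.

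Uniqueness alone can hold on much smaller sets. Jaming \cite{Jam} determined entire functions of finite order from their moduli on two lines meeting at an irrational angle. Wellershoff \cite{Wel} and Liehr \cite{Lie} studied parallel lines, where the obstruction is that the lines belong to an equidistant family; see also the counterexamples in \cite{AW}. These results give no stability estimate.

The present article characterizes the sets of window positions for which the theorem of Grohs and Liehr is true. We borrow two ideas. The first, from the uniqueness results just cited, is that two reflections make the quotient of two solutions periodic. The second is Beurling's method of weak limits \cite{Beu}, which was applied to shift-invariant spaces in \cite{GRS}. We apply this method to a nonlinear class of matrices of rank two, and we classify the possible zero sets of the limits by means of theta functions.

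\subsection{Notation}

We write $\cL=\beta\Z^d$ and call $c$ the defining sequence of $f=\sum_kc_k\varphi(\cdot-k)$. It is uniquely determined by $f$ \cite{AlGr}. The product $z\cdot w=\sum z_iw_i$ is bilinear on $\C^d$, and $\T$ is the unit circle. For $f,g\in\VV$ and $\Lambda\subseteq\R^d$ put
$$
\Delta_{f,g}=|\cG f|^2-|\cG g|^2,\qquad \|F\|_{\Lambda,\infty}=\sup_{\lambda\in\Lambda}\|F(\lambda,\cdot)\|_{L^1(\R^d)} .
$$
For $\Lambda=\frac\beta2\Z$ this is the mixed norm of \cite{GL2}. We call $\Lambda$ a \emph{uniqueness set} if, for $f,g\in\VV$, the equation $\Delta_{f,g}=0$ on $\Lambda\times\R^d$ implies $f=\tau g$ for some $\tau\in\T$. A closed, possibly empty set $\Lambda'$ is a \emph{weak limit} of $\Lambda$ if there are $n_i\in\cL$ with $\dist(x,\Lambda-n_i)\to\dist(x,\Lambda')$ for every $x\in\R^d$. Implicit constants depend only on $d,\sigma,\beta$ unless we say otherwise.

\subsection{Main results}

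All obstructions come from the following family of sets, which does not depend on $\sigma$.

\begin{definition}\label{def:exc}
Let $S$ be a real symmetric $d\times d$ matrix with $0\le S\le2\,\Id$. Let $\cN$ be a proper subgroup of $\cL_S=\cL\cap\ran S$, and let
$$
x_0\in\cL+\tfrac12\cL_S+\ran(2\,\Id-S).
$$
Then the set $\{x\in\R^d:S(x-x_0)\in\cN\}$ is called exceptional.
\end{definition}

The condition on $x_0$ is void unless $2$ is an eigenvalue of $S$. For $d=1$ we have $0<S\le 2$ and $\cN=N\beta\Z$ with $N\in\{0,2,3,\dots\}$. So the exceptional subsets of $\R$ are the single points, the arithmetic progressions of step larger than $\beta$, and the two sets $\beta\Z$ and $\frac\beta2+\beta\Z$.

\begin{theorem}\label{thmA}
A set $\Lambda\subseteq\R^d$ that lies in no affine hyperplane is a uniqueness set if and only if it is contained in no exceptional set.
\end{theorem}

For stability we use the connectedness condition of \cite{GL2}, written for $\R^d$. There are $\gamma,r>0$ and $p_1,\dots,p_J\in\R^d$, $J\ge2$, such that
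\[
|f(p_j)|\ge\gamma\quad(1\le j\le J),\qquad |p_{j+1}-p_j|\le r\quad(1\le j<J).\tag{\textbf{P}}
\]
Given these data we set
$$
I=\bigcup_{j=1}^J\{t:|t-p_j|\le r\},\qquad \kappa=J\,e^{\frac{r^2}{4\sigma^2}}\,\frac{\|f\|_{L^\infty(I)}}{\gamma^2}.
$$
The next theorem is our main result.

\begin{theorem}\label{thmB}
For an arbitrary set $\Lambda\subseteq\R^d$ the following are equivalent.
\begin{enumerate}
\item There is a constant $C_\Lambda=C(\Lambda,\sigma,\beta)$ such that
\begin{equation}\label{eq:stab}
\min_{\tau\in\T}\|f-\tau g\|_{L^\infty(I)}\le C_\Lambda\,\kappa\,\big\||\cG f|^2-|\cG g|^2\big\|_{\Lambda,\infty}
\end{equation}
whenever $f,g\in\VV$ and $f$ satisfies \textbf{(P)}.
\item Every weak limit of $\Lambda$ is a uniqueness set.
\item No weak limit of $\Lambda$ is contained in an exceptional set.
\end{enumerate}
\end{theorem}

We call $\Lambda$ \emph{admissible} if it satisfies (3). For $d=1$ and increasing points $p_j$ we have $I=[p_1-r,p_J+r]$. Hence the single case $\Lambda=\frac\beta2\Z$ contains \cite[Theorem 1.2]{GL2} and the Gabor case of \cite[Theorem 4.2]{CWX}, up to the value of the constant depending on $\sigma$ and $\beta$. Admissible sets can be far thinner.

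\begin{corollary}\label{corC}
Let $a,L>0$.
\begin{enumerate}
\item The set $a\Z\subseteq\R$ is admissible if and only if $a<\beta$.
\item The set $L\Z+\{0,a\}$ is admissible if $a<\beta$ or if $a/L$ is irrational.
\item Let $d\ge2$. For almost every $A\in\mathrm{GL}_d(\R)$, all the lattices $aA\Z^d$, $a>0$, are admissible. For $d=2$ one can take for $A$ any rotation by an angle with irrational tangent.
\end{enumerate}
\end{corollary}

For instance, a square raster in the plane that is turned by $30^\circ$ gives stable recovery at every step size. Irrational slopes also play a role in the linear theory of sampling along lines \cite{RUZ}.

Behind Theorem \ref{thmB} is the fact that an admissible set controls the difference of two spectrograms on the whole time-frequency space, without condition \textbf{(P)}. In $L^2$ this reads as follows.

\begin{theorem}\label{thmD}
If $\Lambda$ is countable and admissible, then there is $C=C(\Lambda,\sigma,\beta)$ such that
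$$
\|\Delta_{f,g}\|_{L^2(\R^{2d})}^2\le C\sum_{\lambda\in\Lambda}\|\Delta_{f,g}(\lambda,\cdot)\|_{L^2(\R^d)}^2\qquad\text{for all }f,g\in\VV .
$$
\end{theorem}

For general $\Lambda$ our constants come from a compactness argument and are not explicit. For sparse pairs of positions we can determine the cost of sparsity up to a constant in the exponent.

\begin{theorem}\label{thmE}
Let $d=1$, $0<a<\beta$ and $L\ge1$. Suppose that every interval of length $L$ contains a point $\lambda$ with $\lambda,\lambda+a\in\Lambda$. Then \eqref{eq:stab} holds with $C_\Lambda\le e^{CL^2}$, where $C=C(\sigma,\beta,a)$. Conversely, for $\Lambda=L\Z+\{0,a\}$ and $L\ge2\beta$, any constant in \eqref{eq:stab} satisfies $C_\Lambda\gtrsim e^{(L-2\beta)^2/(8\sigma^2)}$.
\end{theorem}

Finally, the estimate survives the passage to finitely many samples.

\begin{theorem}\label{thmF}
Let $\Lambda$ be admissible. There is $C=C(\Lambda,\sigma,\beta)$ with the following property. Let $f,g\in\VV$ have defining sequences bounded by $\mu$, let $f$ satisfy \textbf{(P)}, and let $0<\varepsilon\le\mu^2/2$. Put
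$$
X=\{\lambda\in\Lambda:\dist(\lambda,I)\le N\}\times\tfrac{2}{\beta H}\{0,\dots,H-1\}^d,
$$
where $N,H$ are positive integers with $N,H^2\ge C\log(\mu^2/\varepsilon)$. If $|\Delta_{f,g}|\le\varepsilon$ on $X$, then $\min_{\tau\in\T}\|f-\tau g\|_{L^\infty(I)}\le C\kappa\varepsilon$.
\end{theorem}

Theorem \ref{thmF} certifies every bounded signal that fits the samples. Unlike \cite[Theorem 1.3]{GL2}, it does not come with a routine for computing one.

\subsection{Outline}

Section \ref{sec:prel} collects the results that we quote and encodes $\Delta_{f,g}$ in a matrix. Section \ref{sec:pr} treats uniqueness, then stability, then sparse sets. Section \ref{sec:fin} deals with finitely many samples. The quantitative estimate behind Theorem \ref{thmE} is proved in the Appendix.

\section{Preliminaries on theta functions and shift-invariant spaces}\label{sec:prel}

All statements are compatible with the dilation $f\mapsto f(\sigma\,\cdot)$. From now on we assume $\sigma=1$.

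\subsection{General theory}

Every sequence of translates of a set has a subsequence that converges in the sense of weak limits. If $\Lambda$ is not relatively dense, then the empty set is one of its weak limits. Thus admissible sets are relatively dense, and so are all their weak limits.

Let $P_0=\frac{4\pi i}{\beta}\Z^d$. An entire $P_0$-periodic function $F$ has an expansion
\begin{equation}\label{eq:cauchy}
F(z)=\sum_{k\in\cL}F_ke^{k\cdot z/2},\qquad |F_k|e^{k\cdot x/2}\le\max_{y\in\R^d}|F(x+iy)|\quad(x\in\R^d).
\end{equation}
We call $\{k:F_k\ne0\}$ its spectrum. In particular, $F=0$ if $F$ vanishes on some set $x+i\R^d$.

\begin{theorem}[Appell--Humbert]\label{thm:AH}
Let $R$ be a non-constant meromorphic function on $\C^d$, and let $P$ be a group of periods of $R$ that spans $\C^d$ over $\R$. Then $R=\Theta_2/\Theta_1$ with entire functions whose zero divisors have no common component and which satisfy
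$$
\Theta_i(z+p)=\chi(p)\,e^{\pi z\cdot B\bar p+\frac\pi2p\cdot B\bar p}\,\Theta_i(z)\qquad(p\in P,\ i=1,2).
$$
Here $B$ is a positive semidefinite Hermitian matrix and $|\chi(p)|=1$.
\end{theorem}

If $P$ is a lattice, this is \cite[\S\S2--3]{Mum} applied to the line bundle of the polar divisor of $R$. The general case reduces to that one. Indeed, the group of all periods of $R$ is closed, and its identity component is a complex subspace because $R$ is meromorphic. So $R$ descends to a compact complex torus.

In the Appendix we use two further results. First, a nonzero element of $\VV$, $d=1$, cannot vanish on a progression of step $a<\beta$ \cite[Theorem 4.4]{GRS}. The second is the following inequality from \cite{Naz}.

\begin{theorem}[Tur\'an--Nazarov]\label{thm:TN}
There is an absolute constant $A_0$ such that
$$
\sum_k|\hat p(k)|\le(A_0/|E|)^{n-1}\sup_E|p|
$$
for every trigonometric polynomial $p$ with $n$ terms and every subset $E$ of the circle of normalized measure $|E|>0$.
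\end{theorem}

\subsection{Gaussian generators}

To a bounded matrix $Q=(Q_{jk})_{j,k\in\cL}$, meaning one with bounded entries, we attach
$$
M_{jk}=e^{-|j+k|^2/8}Q_{jk},\qquad q_n(x)=\sum_{j-k=n}Q_{jk}\,\varphi\big(x-\tfrac{j+k}2\big)\quad(n\in\cL),
$$
and the set $Z(Q)=\{x\in\R^d:q_n(x)=0\text{ for all }n\}$. For $f,g\in\VV$ with defining sequences $c,c'$, let $Q(f,g)$ be the matrix
$$
Q_{jk}=e^{-|j-k|^2/8}\big(c_j\overline{c_k}-c'_j\overline{c'_k}\big).
$$
In this case $M_{jk}=e^{-|j|^2/4}(c_j\overline{c_k}-c'_j\overline{c'_k})e^{-|k|^2/4}$ is Hermitian of rank at most two, and $q_{-n}=\overline{q_n}$.

As in \cite{GL1,GL2}, a Gaussian integral gives
\begin{equation}\label{eq:gabor}
\cG f(x,t)=\pi^{d/2}e^{-\pi^2|t|^2-\pi ix\cdot t}\sum_kc_ke^{-|x-k|^2/4}e^{-\pi ik\cdot t},
\end{equation}
and hence, for $Q=Q(f,g)$,
\begin{equation}\label{eq:spec}
\Delta_{f,g}(x,t)=\pi^de^{-2\pi^2|t|^2}\sum_nq_n(x)e^{-\pi in\cdot t}.
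\end{equation}
The last series is $\frac2\beta\Z^d$-periodic in $t$, and the periodization of a Gaussian is bounded above and below. Therefore
\begin{equation}\label{eq:norms}
\sup_n|q_n(x)|\lesssim\|\Delta_{f,g}(x,\cdot)\|_{L^1},\qquad \sum_n|q_n(x)|^2\asymp\|\Delta_{f,g}(x,\cdot)\|_{L^2}^2 .
\end{equation}

Rows and columns may be shifted independently. If $\tilde Q_{jk}=Q_{j+j_0,k+k_0}$, then
\begin{equation}\label{eq:shift}
\rank\tilde M=\rank M,\qquad \tilde q_n(x)=q_{n+j_0-k_0}\big(x+\tfrac{j_0+k_0}2\big).
\end{equation}
The first identity holds because $e^{(|j+k+j_0+k_0|^2-|j+k|^2)/8}$ is a function of $j$ times a function of $k$.

The limits taken below need not have the form $Q(f,g)$. The next lemma shows that finite rank is enough to bring in entire functions.

\begin{lemma}\label{lma:growth}
Let $Q$ be bounded and let $M$ have finite rank. Then every vector $u$ in the row or column space of $M$ satisfies $u_j=O(e^{-|j|^2/9})$. For $z=x+iy$,
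$$
K(z):=\sum_{j,k}M_{jk}e^{(j\cdot z+k\cdot\bar z)/2}=e^{|x|^2/2}\sum_nq_n(x)e^{in\cdot y/2},
$$
and $|K(z)|\le C(1+|x|)^de^{|x|^2/2}$ with $C$ depending on $Q$.
\end{lemma}

\begin{proof}
Each row and each column has the stated decay, since $|M_{jk}|\le Ce^{-|j+k|^2/8}$. This proves the first claim. As $M$ is a finite sum of products of such vectors, $|M_{jk}|\le Ce^{-(|j|^2+|k|^2)/9}$. So the series converges absolutely, and the identity follows by completing the square.

The same bound gives $|Q_{jk}|\le Ce^{|j+k|^2/8-|j-k|^2/18}$, which is at most $Ce^{-|j-k|^2/24}$ if $|j-k|\ge3|j+k|$. The remaining entries are bounded. Thus $\sum_{j+k=s}|Q_{jk}|\le C(1+|s|)^d$, and summing against $\varphi(x-s/2)$ finishes the proof.
\end{proof}

\section{Phase retrieval from general window positions}\label{sec:pr}

\subsection{Uniqueness and exceptional sets}

We first construct the ambiguities.

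\begin{proposition}\label{prop:counter}
No exceptional set is a uniqueness set.
\end{proposition}

\begin{proof}
Let $S,\cN,x_0$ be as in Definition \ref{def:exc}. After a translation by an element of $\cL$ we have $x_0=\frac m2+v$ with $m\in\cL_S$ and $v\in\ran(2\,\Id-S)$. Let $S^+$ be the inverse of $S$ on $\ran S$. The operator $T=S^+-\frac12\Id$ on $\ran S$ is positive semidefinite, with kernel $\ker(2\,\Id-S)$. For $k\in\ran S$ put
$$
\eta(k)=\tfrac14|k|^2-\tfrac12k\cdot x_0+\tfrac12k\cdot S^+(m-k)=\tfrac12k\cdot T(m-k)-\tfrac12k\cdot v .
$$
The linear part of $\eta$ vanishes on $\ker T$, so $\eta$ is bounded above.

The bounded $\cN$-periodic functions $\chi$ on $\cL_S$ form a space of dimension at least two. The formula $\chi^*(k)=\overline{\chi(m-k)}$ defines an antilinear involution on it, and the fixed vectors of such an involution span the space. Choose linearly independent fixed vectors $\chi_1,\chi_2$. Then $\chi=\chi_1+i\chi_2$ and $\chi^*=\chi_1-i\chi_2$ are linearly independent. So are the signals $f,g\in\VV$ with defining sequences $c=\chi e^\eta$ and $c'=\chi^*e^\eta$, extended by zero outside $\cL_S$.

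Suppose that $S(x-x_0)=n\in\cN$. For $k\in\cL_S$ we have $k\cdot(x-x_0)=k\cdot S^+n$, and therefore
$$
c_ke^{-|x-k|^2/4}=e^{-|x|^2/4}\chi(k)\,w_k,\qquad w_k=e^{\frac12k\cdot S^+(m+n-k)} .
$$
The weights $w_k$ are invariant under $k\mapsto m+n-k$. This substitution gives
$$
\sum_k\chi^*(k)w_ke^{-\pi ik\cdot t}=e^{-\pi i(m+n)\cdot t}\;\overline{\sum_k\chi(k)w_ke^{-\pi ik\cdot t}} .
$$
By \eqref{eq:gabor}, $|\cG f(x,\cdot)|=|\cG g(x,\cdot)|$.
\end{proof}

There are no other obstructions, even in the larger class of bounded matrices.

\begin{theorem}\label{thm:rigid}
Let $Q$ be a bounded matrix.
\begin{enumerate}
\item If $M$ has rank one, then $Z(Q)$ is empty.
\item If $M$ is Hermitian of rank two, then $Z(Q)$ is contained in an affine hyperplane or in an exceptional set.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lma:growth}, $K$ vanishes on $Z(Q)+i\R^d$. In case (1), $K(z)=U(z)V(\bar z)$ with nonzero entire $P_0$-periodic functions $U,V$. On each set $x+i\R^d$ both factors are real-analytic and, by \eqref{eq:cauchy}, not identically zero. The same is then true of their product, so $Z(Q)=\emptyset$.

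For (2), assume that $Z=Z(Q)$ lies in no hyperplane. Fix $x_0\in Z$ and let $\Gamma$ be the group generated by $Z-Z$. It spans $\R^d$. Throughout, $x$ denotes the real part of $z$.

\textbf{Step 1: Reflections.} By Lemma \ref{lma:growth} and the spectral theorem, $K=\pm|U|^2\pm|V|^2$ with linearly independent entire $P_0$-periodic functions $U,V$. Since $Z\ne\emptyset$, the signs differ, and we may write $K=|U|^2-|V|^2$.

Put $F^\lambda(z)=\overline{F(2\lambda-\bar z)}$. For $\lambda\in Z$ the entire functions $UU^\lambda$ and $VV^\lambda$ agree on $\lambda+i\R^d$, hence everywhere. So the non-constant function $R=V/U$ satisfies $RR^\lambda=1$. In particular $R^\lambda=R^{\lambda'}$ for $\lambda,\lambda'\in Z$, which says that $2(\lambda-\lambda')$ is a period of $R$. We apply Theorem \ref{thm:AH} with $P=2\Gamma+P_0$ and obtain $\Theta_1,\Theta_2$ and $B$.

\textbf{Step 2: The matrix $B$ is real.} Write $F^\sharp=F^{x_0}$. From $RR^\sharp=1$ we get $\Theta_1\Theta_1^\sharp=\Theta_2\Theta_2^\sharp$. The pairs $\Theta_1,\Theta_2$ and $\Theta_1^\sharp,\Theta_2^\sharp$ have no common zero components, so $\Theta_2$ and $\Theta_1^\sharp$ divide each other. Thus
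\begin{equation}\label{eq:unit}
\Theta_2=e^h\,\Theta_1^\sharp
\end{equation}
with $h$ entire. The group $P$ is invariant under conjugation, and for $p\in P$ the quotient $\Theta_1^\sharp(z+p)/\Theta_1^\sharp(z)$ is a constant multiple of $e^{\pi z\cdot\bar B\bar p}$. Hence
$$
h(z+p)-h(z)=\pi z\cdot(B-\bar B)\bar p+\mathrm{const}(p).
$$
The Hessian $G$ of $h$ is therefore $P$-periodic, and so constant by Liouville's theorem. It follows that $Gp=\pi(B-\bar B)\bar p$ for $p\in P$, and by real linearity for all $p\in\C^d$. One side is linear in $p$ and the other is antilinear, so both vanish. Thus $B$ is real and $h$ is affine.

\textbf{Step 3: The group $\cN$.} Put $S=8\pi B\ge0$. Multiply both $\Theta_i$ by $e^{\frac\pi2z\cdot Bz}$. A translation by $p\in P_0$ then multiplies them by the constant $\chi(p)$, so $\chi$ is a unitary character of $P_0$. A further common factor $e^{b\cdot z}$ with $b\in\R^d$ makes them $P_0$-periodic. After these changes,
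\begin{equation}\label{eq:theta}
\Theta_i(z+2\xi)=C_\xi\,e^{z\cdot S\xi/2}\,\Theta_i(z)\qquad(\xi\in\Gamma)
\end{equation}
with constants $C_\xi\ne0$, and \eqref{eq:unit} still holds with an affine $h$. Periodicity in \eqref{eq:theta} forces $\cN:=S\Gamma\subseteq\cL_S$. The coefficients $\theta_k$ of either $\Theta_i$ satisfy
\begin{equation}\label{eq:rec}
\theta_ke^{k\cdot\xi}=C_\xi\,\theta_{k-S\xi}\qquad(k\in\cL,\ \xi\in\Gamma).
\end{equation}

Choose a full-rank lattice $\Gamma_0\subseteq\Gamma$. The group $S\Gamma_0$ is discrete and spans $\ran S$, so its rank equals $\rank S$. Consequently $\Gamma_0\cap\ker S$ spans $\ker S$. For $\xi$ in this intersection, \eqref{eq:rec} gives $e^{k\cdot\xi}=C_\xi$ on the spectra of $\Theta_1$ and $\Theta_2$. Both spectra therefore lie in one coset of $\cL_S$. After a last multiplication by some $e^{k\cdot z/2}$, $k\in\cL$, they lie in $\cL_S$. The form of \eqref{eq:unit}--\eqref{eq:rec} is unchanged.

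The function $e^h$ is $P_0$-periodic, and the spectrum of $\Theta_1^\sharp$ is the negative of that of $\Theta_1$. Hence
\begin{equation}\label{eq:m}
\Theta_2(z)=\mathrm{const}\cdot e^{m\cdot z/2}\,\Theta_1^\sharp(z)\qquad\text{with }m\in\cL_S .
\end{equation}
If $\cN=\cL_S$, then by \eqref{eq:rec} each $\Theta_i$ would be determined by its coefficient $\theta_0$, and $R$ would be constant. So $\cN$ is a proper subgroup of $\cL_S$. Clearly $Z\subseteq\{x:S(x-x_0)\in\cN\}$.

\textbf{Step 4: Growth.} Applying \eqref{eq:theta} with $\xi$ and $-\xi$ gives $C_\xi C_{-\xi}=e^{\xi\cdot S\xi}$. Replacing $z$ by $z+2\xi$ in \eqref{eq:m} gives $|C_\xi|/|C_{-\xi}|=e^{(m-Sx_0)\cdot\xi}$. Thus $|C_\xi|^2=e^{\xi\cdot S\xi+(m-Sx_0)\cdot\xi}$. Put
$$
W=|\Theta_1|^2-|\Theta_2|^2,\qquad \psi(x)=\tfrac14x\cdot Sx+\tfrac12(m-Sx_0)\cdot x .
$$
By \eqref{eq:theta}, the function $\log|W(z)|-\psi(x)$ is $P$-periodic. It is locally integrable because $W$ is real-analytic and not identically zero. Its averages over unit balls of $\C^d$ are therefore bounded.

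Since $V\Theta_1=U\Theta_2$, we have $U=F\Theta_1$ and $V=F\Theta_2$ with a nonzero entire $P_0$-periodic function $F$. So $K=|F|^2W$. We average $2\log|F|=\log|K|-\log|W|$ over the unit ball about $z$. This changes a quadratic polynomial only by a constant, and $\log|F|$ is subharmonic. Lemma \ref{lma:growth} thus gives
$$
2\log|F(z)|\le\tfrac12|x|^2-\psi(x)+C\log(2+|x|).
$$
Let $l\in\cL$ belong to the spectrum of $F$. By \eqref{eq:cauchy}, for all $x\in\R^d$,
$$
\tfrac14x\cdot(2\,\Id-S)x+\big(\tfrac12Sx_0-\tfrac12m-l\big)\cdot x\ge-C\log(2+|x|).
$$
It follows that $S\le2\,\Id$. It also follows that $\frac12Sx_0-\frac12m-l$ is orthogonal to $\ker(2\,\Id-S)$, and so lies in $\ran(2\,\Id-S)$. The vector $x_0-\frac12Sx_0$ lies in this range too. Hence $x_0\in l+\frac12m+\ran(2\,\Id-S)$, and the set found in Step 3 is exceptional.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}]
Necessity is Proposition \ref{prop:counter}. Conversely, if $\Delta_{f,g}=0$ on $\Lambda\times\R^d$, then $\Lambda\subseteq Z(Q(f,g))$ by \eqref{eq:norms}. If $\Lambda$ lies in no hyperplane and in no exceptional set, Theorem \ref{thm:rigid} forces $Q(f,g)=0$. This means that $c=\tau c'$ for some $\tau\in\T$.
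\end{proof}

\subsection{Stability}

The next proposition turns Theorem \ref{thm:rigid} into a localized inequality that is uniform over all pairs of signals.

\begin{proposition}\label{prop:sampling}
Let $\Lambda$ be admissible. There is $\nu\in(0,1]$ such that, for all $f,g\in\VV$ and $j,k\in\cL$, the matrix $Q=Q(f,g)$ satisfies
\begin{equation}\label{eq:sampling}
|Q_{jk}|\le\frac1\nu\,\sup_{\lambda\in\Lambda,\ n\in\cL}e^{-\nu|\lambda-\frac{j+k}2|-\nu|n-(j-k)|}\,|q_n(\lambda)| .
\end{equation}
\end{proposition}

\begin{proof}
Write $[j,k]=(\frac{j+k}2,j-k)$ and consider the pseudometric
$$
\varrho\big((x,n),(x',n')\big)=|x-x'|+\min\{|n-n'|,|n+n'|\}.
$$
Suppose that the claim is false, and let $\nu$ run through a null sequence. For each $\nu$ there are $f,g$ and $(j_*,k_*)$ violating \eqref{eq:sampling}. Put $w=e^{-\nu\varrho(\cdot,[j_*,k_*])}$. Since $|q_{-n}|=|q_n|$, we have
$$
w(\lambda,n)|q_n(\lambda)|<\nu|Q_{j_*k_*}|\qquad(\lambda\in\Lambda,\ n\in\cL).
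$$
The quantity $w([j,k])|Q_{jk}|$ tends to zero at infinity. It attains its maximum, which is at least $|Q_{j_*k_*}|>0$, at some $(j_0,k_0)$. Translating $f$, $g$ and $\Lambda$ by $-k_0$, we may assume $k_0=0$; call the translated set $\Lambda_\nu$. Multiplying $f$ and $g$ by a common constant, we may assume $|Q_{j_00}|=1$. The triangle inequality now gives
\begin{equation}\label{eq:normalized}
|Q_{jk}|\le e^{\nu\varrho([j,k],[j_0,0])},\qquad |q_n(\lambda)|\le\nu\,e^{\nu\varrho((\lambda,n),[j_0,0])}\quad(\lambda\in\Lambda_\nu).
\end{equation}
Along a subsequence, either $j_0$ is constant or $|j_0|\to\infty$.

\textbf{Case 1: $j_0$ is constant.} Pass to a subsequence along which $Q$ converges entrywise to a matrix $Q^\infty$ and $\Lambda_\nu$ converges to a weak limit $\Lambda'$ of $\Lambda$. The matrix $Q^\infty$ is nonzero and bounded by $1$. The matrix $M^\infty$ is Hermitian, and its $3\times3$ minors vanish.

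By \eqref{eq:normalized} and dominated convergence, $q_n\to q_n^\infty$ locally uniformly for each $n$, and $\Lambda'\subseteq Z(Q^\infty)$. But $\Lambda'$ is relatively dense and lies in no exceptional set. This contradicts Theorem \ref{thm:rigid}.

\textbf{Case 2: $|j_0|\to\infty$.} Put $\tilde Q_{jk}=Q_{j+j_0,k}$. By \eqref{eq:shift} and \eqref{eq:normalized}, $\rank\tilde M\le2$ and
$$
|\tilde Q_{jk}|\le e^{2\nu(|j|+|k|)},\qquad |\tilde q_n(x)|\le\nu\,e^{\nu(|x|+|n|)}\quad(x\in\Lambda_\nu-\tfrac{j_0}2).
$$
Since $\Lambda$ is relatively dense, all the sets $\Lambda_\nu-j_0/2$ meet a fixed ball. Along a subsequence, $\tilde Q$ therefore converges to a bounded matrix $Q^\infty$ with $|Q^\infty_{00}|=1$ and $Z(Q^\infty)\ne\emptyset$.

Fix $j,k$ and consider the $3\times3$ matrix formed from the rows $0,j,-j_0$ and the columns $0,k,j_0$ of $\tilde M$. Its determinant is zero. Its last diagonal entry is $\tilde M_{-j_0,j_0}=Q_{0j_0}=\overline{Q_{j_00}}$, of modulus one. The other entries of the last row and column are at most $e^{-|j_0|^2/8+O(|j_0|)}$ in modulus and tend to zero. In the limit we obtain $M^\infty_{00}M^\infty_{jk}=M^\infty_{j0}M^\infty_{0k}$. Thus $M^\infty$ has rank one, contrary to Theorem \ref{thm:rigid}(1).
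\end{proof}

\begin{proof}[Proof of Theorem \ref{thmD}]
Square \eqref{eq:sampling}, replace the supremum by a sum, and sum over $j,k$. This gives $\sum_{j,k}|Q_{jk}|^2\le C\sum_{\lambda,n}|q_n(\lambda)|^2$. The $\cL$-translates of $\varphi$ form a Bessel sequence, so $\sum_n\|q_n\|_{L^2}^2\lesssim\sum_{j,k}|Q_{jk}|^2$. Now apply \eqref{eq:norms} on both sides.
\end{proof}

We pass from the matrix to the signal by the phase propagation of \cite{GL2}, with the phase comparison used in \cite[Lemma 4.4]{CWX}.

\begin{lemma}\label{lma:signal}
Let $f,g\in\VV$, where $f$ satisfies \textbf{(P)}. Suppose that $Q=Q(f,g)$ satisfies $|Q_{jk}|\le\delta\,e^{\dist(\frac{j+k}2,I)}$ for all $j,k$. Then $\min_{\tau\in\T}\|f-\tau g\|_{L^\infty(I)}\lesssim\kappa\delta$.
\end{lemma}

\begin{proof}
For $s,t\in\R^d$ and $\omega=t-s$, completing squares gives
$$
f(t)\overline{f(s)}-g(t)\overline{g(s)}=e^{|\omega|^2/4}\sum_{j,k}Q_{jk}\,e^{-|j+k-t-s|^2/4}\,e^{-|j-k-2\omega|^2/8}.
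$$
Hence, with a number $b\lesssim\delta$,
\begin{equation}\label{eq:tensor}
|f(t)\overline{f(s)}-g(t)\overline{g(s)}|\le b\,e^{|t-s|^2/4}\qquad\text{whenever }\tfrac{s+t}2\in I.
\end{equation}
In particular $||f|^2-|g|^2|\le b$ on $I$. Put $Y=\|f\|_{L^\infty(I)}\ge\gamma$. If $b>\gamma^2/2$, then $|f-g|\le2Y+\sqrt b\le6Yb/\gamma^2$ on $I$, and we are done.

Otherwise $|g(p_j)|\ge\gamma/2$ and $||f(p_j)|-|g(p_j)||\le b/\gamma$. Choose $\tau_j\in\T$ with $\tau_jg(p_j)\overline{f(p_j)}>0$. For $|t-p_j|\le r$, estimate \eqref{eq:tensor} with $s=p_j$ gives
$$
\big||f(p_j)|f(t)-|g(p_j)|\tau_jg(t)\big|\le b\,e^{r^2/4},
$$
and so $|f(t)-\tau_jg(t)|\le4Ybe^{r^2/4}/\gamma^2$. Next apply the inequality $\big|\frac z{|z|}-\frac{z'}{|z'|}\big|\le2\frac{|z-z'|}{|z|}$ to $z=f(p_{j+1})\overline{f(p_j)}$ and $z'=g(p_{j+1})\overline{g(p_j)}$. By \eqref{eq:tensor} it gives $|\tau_{j+1}-\tau_j|\le2be^{r^2/4}/\gamma^2$. For $|t-p_j|\le r$ we conclude that
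$$
|f(t)-\tau_1g(t)|\le|f(t)-\tau_jg(t)|+Y|\tau_j-\tau_1|\le(2J+2)\,\frac{Ybe^{r^2/4}}{\gamma^2},
$$
as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
Assume (3). By \eqref{eq:sampling} and \eqref{eq:norms}, $\sup_{j,k}|Q_{jk}|\lesssim\nu^{-1}\|\Delta_{f,g}\|_{\Lambda,\infty}$. Lemma \ref{lma:signal} then gives (1). By Proposition \ref{prop:counter}, (2) implies (3).

Assume (1), and let $\Lambda'$ be the weak limit of $\Lambda-n_i$, $n_i\in\cL$. Each $\Lambda-n_i$ satisfies \eqref{eq:stab} with the same constant. Let $\Delta_{f,g}=0$ on $\Lambda'\times\R^d$. By symmetry we may assume $f\neq0$. For $0<\epsilon<1$ let $f^\epsilon,g^\epsilon$ have the defining sequences $e^{-\epsilon|k|}c_k$ and $e^{-\epsilon|k|}c'_k$. Since $|e^{-\epsilon|k|}-e^{-\epsilon|x|}|\le\epsilon|x-k|$, formula \eqref{eq:gabor} shows that
$$
\cG f^\epsilon(x,t)=e^{-\epsilon|x|}\cG f(x,t)+O(\epsilon e^{-\pi^2|t|^2})
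$$
uniformly in $x$, and likewise for $g$. Therefore
$$
\|\Delta_{f^\epsilon,g^\epsilon}(x,\cdot)\|_{L^1}\le e^{-2\epsilon|x|}\|\Delta_{f,g}(x,\cdot)\|_{L^1}+O(\epsilon).
$$
The first term on the right is continuous in $x$ and vanishes on $\Lambda'$ and at infinity. Its supremum over $\Lambda-n_i$ thus tends to zero as $i\to\infty$.

Choose $p_1\neq p_2$ and $\gamma>0$ with $|f(p_1)|,|f(p_2)|\ge2\gamma$, and let $r=|p_1-p_2|$. As $f^\epsilon\to f$ and $g^\epsilon\to g$ locally uniformly, $f^\epsilon$ satisfies \textbf{(P)} with bounded $\kappa$ for small $\epsilon$. Letting $i\to\infty$ in \eqref{eq:stab} gives $\min_\tau\|f^\epsilon-\tau g^\epsilon\|_{L^\infty(I)}=O(\epsilon)$. Hence $f=\tau g$ on $I$ for some $\tau\in\T$, and by analyticity on $\R^d$. This proves (2).
\end{proof}

\subsection{Sparse sets}

\begin{proof}[Proof of Corollary \ref{corC}]
All the sets in question are periodic, so their weak limits are translates. For $a\ge\beta$ the set $a\Z$ is exceptional. An exceptional subset of $\R$ contains neither two points at a positive distance less than $\beta$ nor three points with incommensurable distances. This proves (1) and (2).

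Suppose that a translate of $aA\Z^d$ lies in an exceptional set with matrix $S$. Then $S\neq0$, and $N=aSA/\beta$ is a nonzero integer matrix for which $A^TN$ is symmetric. In terms of columns, $A_p\cdot N_q=A_q\cdot N_p$ for all $p,q$. For $d\ge2$ and fixed $N\ne0$ this confines $A$ to a proper linear subspace. The union of these countably many subspaces is a null set that does not depend on $a$.

If $A$ is the rotation of $\R^2$ by $\theta$, then
$$
(N_{11}+N_{22},\,N_{21}-N_{12})=\frac{a\tr S}\beta\,(\cos\theta,\sin\theta).
$$
Since $\tr S>0$, this is impossible when $\tan\theta$ is irrational.
\end{proof}

For pairs of positions, the reflection argument can be carried out with error terms.

\begin{proposition}\label{prop:quant}
Under the hypotheses of Theorem \ref{thmE} there is $C=C(\beta,a)$ such that every $Q=Q(f,g)$ satisfies
$$
\sup_{j,k}|Q_{jk}|\le e^{CL^2}\sup_{\lambda\in\Lambda,\ n\in\cL}|q_n(\lambda)|.
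$$
\end{proposition}

\begin{proof}
The proof is given in Section \ref{app}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmE}]
The upper bound follows from Proposition \ref{prop:quant}, \eqref{eq:norms} and Lemma \ref{lma:signal}. For the lower bound choose $k\in\beta\Z$ with $\dist(k,\Lambda)\ge L/2-\beta$. Take $f=\varphi(\cdot-k)$, $g=0$, $p_1=k$, $p_2=k+1$, $r=1$ and $\gamma=e^{-1/2}$. The left side of \eqref{eq:stab} equals $1$, and $\kappa$ is an absolute constant. By \eqref{eq:gabor}, $\|\Delta_{f,g}\|_{\Lambda,\infty}\lesssim e^{-(L-2\beta)^2/8}$.
\end{proof}

\section{Approximation in $V_\beta^\infty(\varphi)$ from finitely many samples}\label{sec:fin}

The exponential weight in \eqref{eq:sampling} allows us to discard distant window positions, and the periodicity in \eqref{eq:spec} allows us to sample a single period in frequency.

\begin{proof}[Proof of Theorem \ref{thmF}]
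The bound on the defining sequences gives $|q_n(x)|\lesssim\mu^2e^{-|n|^2/8}$ for all $x$ and $n$.

Let $\lambda\in\Lambda$ with $\dist(\lambda,I)\le N$. The Gaussian factor in \eqref{eq:spec} is bounded below on $[0,2/\beta]^d$. A discrete Fourier transform of the $H^d$ samples at $\lambda$ therefore gives
$$
\Big|\sum_{n'\in n+H\cL}q_{n'}(\lambda)\Big|\lesssim\varepsilon\qquad(n\in\cL).
$$
Each coset $n+H\cL$ has at most one point of norm less than $\beta H/2$. Hence, by the choice of $H$,
$$
|q_n(\lambda)|\lesssim\varepsilon+\mu^2\sum_{|n'|\ge\beta H/2}e^{-|n'|^2/8}\lesssim\varepsilon\qquad(n\in\cL).
$$
If instead $\dist(\lambda,I)>N$, then $|q_n(\lambda)|\lesssim\mu^2\le\varepsilon e^{\nu\dist(\lambda,I)}$ by the choice of $N$. Inserting both bounds into \eqref{eq:sampling} yields $|Q_{jk}|\lesssim\nu^{-1}\varepsilon\,e^{\nu\dist(\frac{j+k}2,I)}$. Lemma \ref{lma:signal} completes the proof.
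\end{proof}

Suppose that the samples of $|\cG f|^2$ on $X$ carry errors of size at most $\varepsilon/2$. Then $f$ fits the data within $\varepsilon/2$, and Theorem \ref{thmF} applies to every other signal with coefficients bounded by $\mu$ that does so. For $\Lambda=L\Z+\{0,a\}$ with $a<\beta$ and $I=[-s,s]$, it is enough to use $4s/L+O(\log(\mu^2/\varepsilon))$ window positions, with an implicit constant depending on $\Lambda$. The grid of \cite{GL2} uses more than $4s/\beta$ of them.

\section{Appendix}

\subsection{Proof of Proposition \ref{prop:quant}}\label{app}

\begin{proof}
Here $C$ denotes constants that depend only on $\beta$ and $a$. We may assume $Q\ne0$. After scaling and a shift \eqref{eq:shift} we have
$$
\sup_{j,k}|Q_{jk}|=1,\qquad|Q_{00}|\ge\tfrac12,\qquad\rank M\le2 .
$$
The correspondingly shifted set $\Lambda$ contains points $\lambda,\lambda+a$ with $|\lambda|\le L$. Let $\delta$ be the supremum of $|q_n(\lambda)|$ and $|q_n(\lambda+a)|$ over all $n$. We must show that $\delta\ge e^{-CL^2}$.

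There is $R_0=R_0(\beta,a)$ such that
\begin{equation}\label{eq:linear}
|q_0(\lambda+al)|\ge1/R_0\quad\text{for some }l\in\Z\text{ with }|\lambda+al|\le R_0 .
\end{equation}
Indeed, $q_0=\sum_kQ_{kk}\varphi(\cdot-k)$. If no $R_0$ worked for all such sums and all $\lambda$, a limit would give a nonzero element of $\VV$ that vanishes on a translate of $a\Z$. This is excluded by \cite[Theorem 4.4]{GRS}. Note that $|l|\le CL$.

\textbf{Step 1: Choice of a scale.} Let $N_1=C_1L$ and $N_2=10N_1$, where $C_1=C_1(\beta,a)$ is large. No constant $C$ in Steps 1--3 depends on $C_1$. We claim that, for $N=N_1$ or $N=N_2$,
\begin{equation}\label{eq:band}
|M_{jk}|\le e^{-N^2/1000}\qquad\text{whenever }N\le|j-k|\le2N .
\end{equation}
Otherwise there are pairs $(j_s,k_s)$ violating \eqref{eq:band} for $N=N_s$, $s=1,2$. From $|M_{jk}|\le e^{-(j+k)^2/8}$ we get $|j_s+k_s|\le N_s/10$, and hence $0.45N_s\le|j_s|,|k_s|\le1.05N_s$.

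Take the submatrix of $M$ with rows $0,j_1,j_2$ and columns $0,k_1,k_2$. Its diagonal entries have moduli at least $\frac12$, $e^{-N_1^2/1000}$ and $e^{-N_2^2/1000}$. The off-diagonal entries in the three rows have moduli at most $e^{-N_1^2/72}$, $e^{-N_1^2/72}$ and $e^{-N_2^2/72}$. For large $C_1$ the submatrix is strictly diagonally dominant, hence invertible. This contradicts $\rank M\le2$.

Fix $N$ as in \eqref{eq:band}, put $\epsilon=e^{-N^2/1000}$, and suppose that $\delta\le\epsilon$. We call a quantity \emph{negligible} if its modulus is at most $e^{CN(L+\log N)}\epsilon$. Only finitely many constants $C$ occur below. For large $C_1$, every negligible quantity is therefore at most $\sqrt\epsilon$ in modulus.

\textbf{Step 2: Truncation.} Define
$$
K_N(z,w)=\sum_{|j|,|k|\le N}M_{jk}e^{(jz+kw)/2}.
$$
If $z+w=2x$ is real and $|\mathrm{Re}\,z|,|\mathrm{Re}\,w|\le CL$, then
\begin{equation}\label{eq:trunc}
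K_N(z,w)-e^{x^2/2}\sum_{|n|<N}q_n(x)e^{n(z-w)/4}\quad\text{is negligible.}
\end{equation}
To see this, note that the second expression is the sum of $M_{jk}e^{(jz+kw)/2}$ over all $|j-k|<N$. Terms that occur only in $K_N$ are covered by \eqref{eq:band}. Terms that occur only in the second expression have $|j+k|>N$, and they are covered by $|M_{jk}|\le e^{-(j+k)^2/8}$.

For $\theta\in\R/\frac{4\pi}\beta\Z$ and integers $|s|\le|l|+1$ put
$$
z_s=\lambda+2as+i\theta,\qquad w_s=\lambda-2as-i\theta .
$$
Then $z_s+w_s=2\lambda$ and $z_{s+1}+w_s=2(\lambda+a)$. By \eqref{eq:trunc} and $\delta\le\epsilon$, the values $K_N(z_s,w_s)$ and $K_N(z_{s+1},w_s)$ are negligible for $|s|\le|l|$.

\textbf{Step 3: Repeated reflection.} Let
$$
u(z)=\sum_{|j|\le N}M_{j0}e^{jz/2},\qquad v(w)=\sum_{|k|\le N}M_{0k}e^{kw/2}.
$$
As functions of $\theta$, both $u(z_s)$ and $v(w_s)$ are trigonometric polynomials with at most $CN$ terms and constant term $M_{00}$. They are bounded by $e^{CNL}$. By Theorem \ref{thm:TN}, each has modulus at least $e^{-CN\log N}$ outside a set of normalized measure $N^{-2}$. There are at most $CL$ of them. For large $C_1$, all these lower bounds therefore hold on a common set $E$ with $|E|\ge\frac12$.

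Since $\rank M\le2$ and $M_{00}\ne0$, the matrix $(M_{j0}M_{0k}-M_{00}M_{jk})_{j,k}$ has rank at most one. Hence
$$
\Pi(z,w)=1-\frac{M_{00}K_N(z,w)}{u(z)v(w)}
$$
is a function of $z$ times a function of $w$. Let $\theta\in E$. By Step 2, $\Pi(z_s,w_s)-1$ and $\Pi(z_{s+1},w_s)-1$ are negligible. The product structure gives
$$
\Pi(z_{s+1},w_0)=\Pi(z_s,w_0)\,\frac{\Pi(z_{s+1},w_s)}{\Pi(z_s,w_s)} .
$$
We use this identity $|l|$ times, starting at $s=0$. Since $|l|\sqrt\epsilon$ is small, $\Pi(z_l,w_0)-1$ is negligible. Thus $K_N(z_l,w_0)$ is negligible on $E$.

As a function of $\theta$, $K_N(z_l,w_0)$ is a trigonometric polynomial with at most $CN$ terms. By Theorem \ref{thm:TN} its mean is negligible. By \eqref{eq:trunc}, this mean equals $e^{x^2/2}q_0(x)$ with $x=\lambda+al$, up to a negligible error. So $|q_0(\lambda+al)|\le\sqrt\epsilon$, which contradicts \eqref{eq:linear} for large $C_1$. We conclude that $\delta>\epsilon\ge e^{-C_1^2L^2/10}$.
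\end{proof}

\end{document}
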